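# A short proof of local degeneracy for the cumulative probit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamatani proved that two standard samplers for the cumulative probit model are locally degenerate: the data augmentation (DA) procedure when there are at least three categories, and the parameter-expanded (PX-DA) procedure when there are at least four. We give a short elementary proof, including the tightness condition on which the statement rests. As in the original result, the prior is truncated normal, the data follow the prior predictive law, and the chains are stationary. The covariates are i.i.d., and their second moment matrix, intercept included, is finite and nonsingular. Compact support is not needed.

**Mathematics Subject Classification.** 65C40, 62E20.

**Keywords and phrases.** Markov chain Monte Carlo, data augmentation, cumulative probit model.

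## 1. Introduction

A Markov chain Monte Carlo procedure may be ergodic for each data set and still barely move when the sample size $n$ is large. Kamatani [5] formalized one such failure as *local degeneracy*: the steps of the chain are negligible on the scale $n^{-1/2}$ of the posterior distribution.

For binary probit regression, the DA procedure of Albert and Chib [1] is well studied. See [10] for geometric ergodicity, [2, 6] for upper bounds on mixing times, and [7] for slow mixing with imbalanced data. With more than two ordered categories there are also unknown thresholds, whose slow mixing has long been known in practice [3]. Parameter expansion [8, 9] is a standard response.

The main result of [5], Propositions 3.1 and 3.2 there, concerns the model with $c$ categories. The DA procedure is locally degenerate in the thresholds if $c\ge3$, and the PX-DA procedure is locally degenerate in their ratios if $c\ge4$. We know of no proof other than those in [5] and its longer preprint version.

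The published proof has three main ingredients:

1. Reversibility reduces degeneracy to the existence of a very accurate estimator based on the augmented data.
2. The error of that estimator is bounded conditionally on the covariates and responses. The latent variables are then truncated normals with differing laws. This calls for estimates uniform over compact sets of parameters and covariates, and for control of the random category counts.
3. Tightness is deduced from the asymptotic normality of maximum likelihood estimators in generalized linear models [4].

We need none of these. We condition on the current parameter alone, and not on the data. The latent variables are then an i.i.d. sample from a continuous positive density. An update cannot move a threshold across any of them, so a step longer than $h/n$ forces one of two fixed intervals of length $h/n$ to be empty. This observation replaces the first two ingredients. Chebyshev's inequality for a sample mean and the inverse function theorem replace the third.

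Several ideas are taken from earlier work. The narrowness of the threshold's conditional range is the usual explanation of the slow mixing [3, 5], and the rate $1/n$ already appears in the proof in [5]. From that paper we also keep the reduction to a single step, the view of the stationary state as the true parameter, and the remark that rescaling leaves ratios unchanged. The tightness argument is the classical method of moments [11, Sect. 4.1]. No result of [5] is assumed.

Section 2 recalls degeneracy, Section 3 states and proves the theorem, and Section 4 comments on its scope. Appendix A supplies the tightness estimate. Appendix B, which the theorem does not use, gives brief proofs of the equivalent conditions for degeneracy found in [5].

Dependence of probability measures on $n$ is suppressed. A map defined on an open subset of a Euclidean space is extended by zero outside that set.

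## 2. Degeneracy

### 2.1. Definition of degeneracy

For each $n$, let $D_n$ denote the data. Let $(\theta(m))_{m\ge0}$ be a process which, given $D_n$, is stationary with the posterior as its marginal law. Write $\mathbb P$ for the joint law of the data and the process. The following notions are from [5].

**Definition 2.1.** An $\mathbb R^k$-valued process $(\xi_m)_{m\ge0}$, depending on $n$, is *degenerate* if
$$\frac1M\sum_{m=0}^{M-1}f(\xi_m)-f(\xi_0)=o_{\mathbb P}(1)\qquad(n\to\infty)$$
for every $M\ge1$ and every bounded continuous $f$.

**Definition 2.2.** Let $\varphi$ be an $\mathbb R^k$-valued function of the parameter. A *centering* for $\varphi$ is a sequence of statistics $u_n=u_n(D_n)$ satisfying the tightness condition
$$\sqrt n\,\bigl(\varphi(\theta(0))-u_n\bigr)=O_{\mathbb P}(1).$$
The process is *$\varphi$-locally degenerate* with this centering if
$$\xi_m=\sqrt n\,\bigl(\varphi(\theta(m))-u_n\bigr)\tag{2.1}$$
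is degenerate.

Since $u_n$ depends only on the data, the process (2.1) is stationary under $\mathbb P$.

### 2.2. A sufficient condition

**Proposition 2.3.** *A stationary process with $\xi_0=O_{\mathbb P}(1)$ and $\xi_1-\xi_0=o_{\mathbb P}(1)$ is degenerate.*

*Proof.* By stationarity, $\xi_m-\xi_0=o_{\mathbb P}(1)$ for each fixed $m$. Since $\xi_0$ is tight and $f$ is uniformly continuous on balls, $f(\xi_m)-f(\xi_0)=o_{\mathbb P}(1)$. Now average over $m<M$. □

We also use the delta method in its simplest form. If a Borel map $\psi$ is differentiable at a nonrandom point $\tau$, and $r_n\to0$, then
$$T_n-\tau=O_P(r_n)\quad\Longrightarrow\quad\psi(T_n)-\psi(\tau)=O_P(r_n).\tag{2.2}$$
Indeed, $|\psi(\sigma)-\psi(\tau)|\le L|\sigma-\tau|$ for some $L$ and all $\sigma$ near $\tau$.

## 3. Application

### 3.1. Cumulative probit model

Fix $c\ge3$ and let
$$A=\{\alpha=(\alpha_2,\dots,\alpha_{c-1}):0<\alpha_2<\dots<\alpha_{c-1}\},$$
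with the conventions $\alpha_1=0$ and $\alpha_c=\infty$. The parameter is $\theta=(\alpha,\beta)\in A\times\mathbb R^p$. Its prior $\pi$ is the standard normal law conditioned on this set.

Given $\theta$, the triples $(x^i,z^i,y^i)$, $i=1,\dots,n$, are i.i.d., with $y^i\in\{1,\dots,c\}$ and
$$x^i\sim G,\qquad z^i\mid x^i\sim N(-\beta^\top x^i,1),\qquad y^i\le j\iff z^i\le\alpha_j.\tag{3.1}$$
Thus the probability of $y^i\le j$ given $\theta$ and $x^i$ is $\Phi(\alpha_j+\beta^\top x^i)$, where $\Phi$ is the standard normal distribution function. The data are $D_n=(x^i,y^i)_{i\le n}$, and $z=(z^i)_{i\le n}$ is latent. As in [5], the law of the data under $\mathbb P$ is obtained by averaging over $\theta\sim\pi$.

Put $w=(1,x^\top)^\top$. We assume that
$$\int ww^\top\,G(\mathrm dx)\ \text{ is finite and positive definite.}\tag{3.2}$$
In [5], $G$ is also required to have compact support.

One iteration of the **DA procedure** moves from $\theta$ to $\theta'=(\alpha',\beta')$ by two draws from the conditional laws of the model:
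$$z\sim P(\mathrm dz\mid\theta,D_n),\qquad\theta'\sim P(\mathrm d\theta\mid z,D_n).\tag{3.3}$$
The second draw respects the constraints in (3.1), so almost surely
$$z^i\le\alpha_j\iff y^i\le j\iff z^i\le\alpha'_j\qquad\text{for all }i,j.\tag{3.4}$$
When every category is occupied, $\alpha_j'$ is a standard normal variable truncated to lie between $\max_{y^i=j}z^i$ and $\min_{y^i=j+1}z^i$. (In display (3.2) of [5] these category indices are shifted by one. We follow the latent structure stated and used there.)

The **PX-DA procedure** performs (3.3), draws
$$\gamma^2\sim\operatorname{Gamma}\bigl(\text{shape }N/2,\ \text{rate }Q(\theta',z)/2\bigr),$$
and moves to $\gamma\theta'$, with $\gamma>0$. Here
$$N=n+p+c-2,\qquad Q(\theta,z)=|\theta|^2+\sum_{i=1}^n(z^i+\beta^\top x^i)^2.$$

Both procedures preserve the posterior. For DA this is the invariance of a Gibbs sampler. For the extra step, note that the posterior density of $(\theta,z)$ is proportional to $e^{-Q/2}$ on a cone in $\mathbb R^N$. In polar coordinates, $Q$ is therefore $\chi^2_N$ and independent of the direction. Multiplication by $\gamma$ keeps the direction and redraws $Q$ from this law.

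Both chains $\theta(m)=(\alpha(m),\beta(m))$ are started from the posterior.

### 3.2. Degeneracy results

We regard a function of $\alpha$ also as a function of $\theta$.

**Theorem 3.1.** *In the setting of Section 3.1, including (3.2), let $\varphi:A\to\mathbb R^k$ be differentiable. Then a centering for $\varphi$ exists, and for every centering the following hold.*

1. *The DA procedure is $\varphi$-locally degenerate.*
2. *The PX-DA procedure is $\varphi$-locally degenerate, provided that $\varphi(\gamma\alpha)=\varphi(\alpha)$ for all $\gamma>0$ and $\alpha\in A$.*

Part 1 with $\varphi(\alpha)=\alpha$ is Proposition 3.1 of [5]. Part 2 with $c\ge4$ and $\varphi(\alpha)=(\alpha_j/\alpha_2)_{j=3,\dots,c-1}$ is Proposition 3.2 of [5].

*Proof.* Under $\mathbb P$ we draw $D_n$, then $\theta(0)$ given $D_n$, then the first latent vector $z$ given both. Each draw uses the corresponding marginal or conditional law of the model. Hence $(\theta(0),D_n,z)$ has the joint law of the model itself. We may therefore write
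$$\mathbb P=\int\mathbb P_\theta\,\pi(\mathrm d\theta),$$
where under $\mathbb P_\theta$ the chain starts at $\theta=(\alpha,\beta)$ and the triples $(x^i,z^i,y^i)$ are i.i.d. as in (3.1).

Fix $\theta$ and $j\in\{2,\dots,c-1\}$. Under $\mathbb P_\theta$, the $z^i$ are i.i.d. with the continuous positive density
$$g(a)=\int\Phi'(a+\beta^\top x)\,G(\mathrm dx).$$
Let $\alpha'$ be given by the first update (3.3), and let $h>0$. If $|\alpha_j'-\alpha_j|>h/n$, then by (3.4) one of the intervals
$$(\alpha_j-h/n,\ \alpha_j],\qquad(\alpha_j,\ \alpha_j+h/n]$$
contains no $z^i$. Each interval has mass $(hg(\alpha_j)+o(1))/n$ under $g$, so
$$\mathbb P_\theta\bigl(n|\alpha'_j-\alpha_j|>h\bigr)\le2\Bigl(1-\frac{hg(\alpha_j)+o(1)}{n}\Bigr)^n\longrightarrow2e^{-hg(\alpha_j)}.$$
Thus $\alpha'-\alpha=O_{\mathbb P_\theta}(1/n)$. In both parts of the theorem $\varphi(\alpha(1))=\varphi(\alpha')$, so (2.2) gives
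$$n\bigl(\varphi(\alpha(1))-\varphi(\alpha(0))\bigr)=O_{\mathbb P_\theta}(1).\tag{3.5}$$

Lemma A.1 below provides statistics $\hat\alpha_n$ with $\hat\alpha_n-\alpha=O_{\mathbb P_\theta}(n^{-1/2})$ for every $\theta$. For $u_n=\varphi(\hat\alpha_n)$, another use of (2.2) gives
$$\sqrt n\,\bigl(\varphi(\alpha(0))-u_n\bigr)=O_{\mathbb P_\theta}(1).\tag{3.6}$$

A sequence $X_n$ that is tight under every $\mathbb P_\theta$ is tight under $\mathbb P$, since by dominated convergence
$$\sup_n\mathbb P(|X_n|>h)\le\int\sup_n\mathbb P_\theta(|X_n|>h)\,\pi(\mathrm d\theta)\longrightarrow0\qquad(h\to\infty).$$
So (3.5) and (3.6) hold under $\mathbb P$. By (3.6), a centering exists. For any centering, the process (2.1) has $\xi_0=O_{\mathbb P}(1)$ by definition, and $\xi_1-\xi_0=O_{\mathbb P}(n^{-1/2})$ by (3.5). Proposition 2.3 completes the proof. □

## 4. Final remark

Apart from invariance of the posterior, the only property of the DA update used above is (3.4). The only properties of $\Phi'$ used in part 1 are boundedness, continuity and positivity. Part 1 therefore holds, with the same proof, when the normal error in (3.1) is replaced by any error with such a density. This includes the cumulative logit model.

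When $c=3$, every scale-invariant function of $\alpha$ is constant, so part 2 gives no information about PX-DA. This accounts for the different numbers of categories in the two propositions of [5].

## Appendix A. Tightness condition

**Lemma A.1.** *In the model (3.1), under (3.2), there are statistics $\hat\alpha_n=\hat\alpha_n(D_n)$ such that $\hat\alpha_n-\alpha=O_{\mathbb P_\theta}(n^{-1/2})$ for every $\theta=(\alpha,\beta)$.*

*Proof.* For $\tau\in\mathbb R^{1+p}$ define
$$\mu(\tau)=\int w\,\Phi(\tau^\top w)\,G(\mathrm dx).$$
By (3.2) and dominated convergence, $\mu$ is continuously differentiable. Its derivative
$$\int ww^\top\,\Phi'(\tau^\top w)\,G(\mathrm dx)$$
is positive definite, by (3.2) and $\Phi'>0$. Integrating along a segment gives $(\sigma-\tau)^\top(\mu(\sigma)-\mu(\tau))>0$ for $\sigma\ne\tau$, so $\mu$ is injective. By the inverse function theorem, its range is open and $\mu^{-1}$ is differentiable there.

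For $j=2,\dots,c-1$, put
$$S_{n,j}=\frac1n\sum_{i=1}^n w^i\,\mathbf 1\{y^i\le j\},\qquad w^i=(1,(x^i)^\top)^\top.$$
Under $\mathbb P_\theta$ this is an average of i.i.d. vectors with mean $\mu(\alpha_j,\beta)$ and finite second moment. Chebyshev's inequality gives
$$S_{n,j}-\mu(\alpha_j,\beta)=O_{\mathbb P_\theta}(n^{-1/2}).$$
Let $\hat\alpha_{n,j}$ be the first coordinate of $\mu^{-1}(S_{n,j})$, and apply (2.2). □

The statistic depends on the fixed law $G$. This is harmless, as it serves only to show that a centering exists.

## Appendix B. Equivalent conditions for degeneracy

For completeness we recover Propositions 2.4 and 2.6 of [5]. In any stationary DA procedure, the first two states are conditionally i.i.d. given $W_n$, the data together with the first latent draw. Part 2 below applies to this situation.

**Proposition B.1.** *Let $(\xi_m)$ be stationary with $\xi_0=O_{\mathbb P}(1)$.*

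1. *Degeneracy is equivalent to $\xi_1-\xi_0=o_{\mathbb P}(1)$.*
2. *If $\xi_0$ and $\xi_1$ are conditionally i.i.d. given $W_n$, degeneracy is equivalent to $\xi_0-v_n(W_n)=o_{\mathbb P}(1)$ for some measurable $v_n$.*

*Proof.* Sufficiency in part 1 is Proposition 2.3. Sufficiency in part 2 follows from it, because $\xi_1-v_n$ and $\xi_0-v_n$ have the same law.

For necessity we may treat one coordinate at a time, so let the process be real-valued and degenerate. Take $M=2$ and $f(a)=\max\{-R,\min\{a,R\}\}$. Then
$$\mathbb P(|\xi_1-\xi_0|>\varepsilon)\le o(1)+2\,\mathbb P(|\xi_0|>R),$$
and part 1 follows by tightness.

In part 2, let $v_n$ be the smallest conditional median of $\xi_0$ given $W_n$. Given $W_n$ and $\xi_0\neq v_n$, with probability at least $1/2$ the variable $\xi_1$ equals $v_n$ or lies on the opposite side of it from $\xi_0$. This yields Lévy's weak symmetrization inequality
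$$\mathbb P(|\xi_0-v_n|>\varepsilon)\le2\,\mathbb P(|\xi_1-\xi_0|>\varepsilon),$$
and the right side tends to zero by part 1. □
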